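\documentclass{article}

\usepackage[square,numbers]{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ls}{\langle}
\newcommand{\rs}{\rangle}
\newcommand{\heps}{\hat{\epsilon}}
\newcommand{\hzeta}{\hat{\zeta}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Simplifying the Convergence Proof for Evolutionary Strategies With Past Descent Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Evolutionary Strategies (ES) estimate gradients more accurately when the previous estimate is included among the search directions. Meier, Mujika, Gauy and Steger quantified this effect for linear functions. Their main theorem gives the expected one step gain in alignment with the gradient, and two bounds on the time to reach a prescribed alignment, each obtained from a drift theorem. We give a self-contained proof that uses no drift theorem. The expected gain follows from symmetry, and the logarithmic time bound follows from the inequality $1-b\leq e^{-b}$. The other time bound turns out to be false, for small target alignments, under the initialization used in the original proof. We show that it holds for every initialization after adding at most two steps, and that it holds unchanged if time is counted from the first estimate of a randomly initialized run. In that case, one short argument gives a bound that is smaller than both original bounds.
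\end{abstract}

\section{Introduction}

Evolutionary Strategies (ES) optimize a function by probing it in random directions, which makes them useful when gradients are unavailable, for example in Reinforcement Learning~\cite{salimans}. In dimension $N$, a small number $P$ of random directions reveals little about the gradient, and it pays to also probe directions that are believed to correlate with it~\cite{guided}. Meier, Mujika, Gauy and Steger~\cite{meier} use the previous gradient estimate for this purpose.

Their main result~\cite[Theorem 1]{meier} concerns linear functions. Let $X_t$ be the cosine between the gradient and the estimate at time $t$. For $0<\delta<1$, let $T=\inf\{t\geq 0: X_t^2\geq 1-\delta\}$. The theorem consists of the three assertions
\begin{align}
\E[X_t^2-X_{t-1}^2\mid X_{t-1}]&=\frac{P}{N-1}\,(1-X_{t-1}^2)\ , \label{eq:drift}\\
\E[T]&\leq \frac{N-1}{P}\,\bigl(1+\ln(1/\delta)\bigr)\ , \label{eq:log}\\
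\E[T]&\leq \frac{N-1}{P}\cdot\frac{1-\delta}{\delta}\ . \label{eq:add}
\end{align}
We call them the \emph{drift identity}, the \emph{logarithmic bound} and the \emph{additive bound}. The original proof uses two preparatory propositions, a shifted and a rescaled auxiliary process, and the additive and variable drift theorems from~\cite{lenglersteger}.

This paper makes three contributions.
\begin{itemize}
\item First, we prove \eqref{eq:drift} and \eqref{eq:log} from scratch, for every initialization, in one short paragraph each (Theorem~\ref{thm:simple}).
\item Second, we point out that \eqref{eq:add} depends on the initialization. The statement in~\cite{meier} does not specify one, and the proof there takes $X_0=0$. For that choice \eqref{eq:add} is false when $\delta$ is close to $1$, so it has to be amended before it can be proved.
\item Third, we prove \eqref{eq:add} with an extra term $1+1/P$ for every initialization, and with no extra term if time $0$ is the first estimate of a randomly initialized run (Theorem~\ref{thm:poisson}). Under the latter convention, the theorem of~\cite{meier} holds as stated for all $N$, $P$ and $\delta$, and in fact $\E[T]\leq\frac{N-2}{P}\ln(1/\delta)$.
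\end{itemize}

\section{Related Work}

The estimator, the drift identity and the choice of $1-X_t^2$ as the measure of progress are due to~\cite{meier}. Cheng, Wu and Zhu~\cite{cheng} reprove the drift identity and use it to obtain optimization rates for smooth convex functions.

Once \eqref{eq:drift} is known, the shortest route to \eqref{eq:log} that we know of in the literature is the multiplicative drift theorem, see~\cite{koetzing} for a survey. That theorem is proved either by applying additive drift to a logarithmic potential~\cite{djw}, or by deriving a tail bound from Markov's inequality and summing it beyond a suitable threshold~\cite{doerrgoldberg}. Both proofs allow the process to move away from its target. The present process never does, and so one deterministic inequality can replace them. We take its expectation as in the proof of Wald's equation~\cite{wald}. Summing relative decreases up to a hitting time is not a new device, see e.g.\ the recent analysis of the $(1+1)$-ES in~\cite[Appendix G]{oneplusone}. It is also well known that additive drift bounds can fail for processes that jump past their target~\cite{akimoto,koetzingkrejca}, which is what happens to \eqref{eq:add}.

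Our proof of Theorem~\ref{thm:poisson} borrows three known ideas. The error of successive uniformly random projections is a product of independent factors, as in the analysis of the Kaczmarz method by Chen and Powell~\cite{chenpowell}. Deleting two coordinates of a uniform point on a sphere leaves a uniform point in a ball, which is the classical extension of Archimedes' hat-box theorem. We prove the part of it that we need in Proposition~\ref{prop:archimedes}. Finally, products of uniform factors lead to Poisson distributed running times, as for pure adaptive search~\cite{zabinsky}. We are not aware of an earlier application of these ideas to the estimator of~\cite{meier}, or of an earlier correction of \eqref{eq:add}.

\section{Gradient Estimation}

Let $f:\mathbb{R}^N\to\mathbb{R}$ be linear with gradient $g\neq 0$, and let $1\leq P\leq N-1$. Finite differences of $f$ give the directional derivatives $\ls g,v\rs$ exactly. Rescaling $f$ changes no cosine, so we assume $\|g\|=1$. We write $\hat v=v/\|v\|$.

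\subsection{The Iterative Gradient Estimator}

The scheme of~\cite{meier} starts from a nonzero, possibly random, vector $\zeta_0$. In step $t$ it draws orthonormal vectors $\heps_t^1,\ldots,\heps_t^P$ in the hyperplane $\zeta_{t-1}^{\perp}$, uniformly at random given the past, and computes
\begin{equation}\label{eq:scheme}
\zeta_t=\ls g,\hzeta_{t-1}\rs\,\hzeta_{t-1}+\sum_{i=1}^P\ls g,\heps_t^i\rs\,\heps_t^i\ .
\end{equation}
Almost surely $\zeta_t\neq0$. We put $X_t=\ls g,\hzeta_t\rs$ and call $Y_t=1-X_t^2$ the \emph{error}, so that $T$ is the first time $t\geq 0$ with $Y_t\leq\delta$. The directions in \eqref{eq:scheme} are orthonormal, hence $\ls g,\zeta_t\rs$ and $\|\zeta_t\|^2$ both equal the sum of the squared coefficients. Therefore
\begin{equation}\label{eq:pythagoras}
X_t^2=\frac{\ls g,\zeta_t\rs^2}{\|\zeta_t\|^2}=X_{t-1}^2+\sum_{i=1}^P\ls g,\heps_t^i\rs^2\ .
\end{equation}

\subsection{Convergence Without Drift Theorems}

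The idea behind the first theorem is as follows. The error is spread over $N-1$ interchangeable directions, and a step removes the share of $P$ of them. On average, it thus removes a fraction $P/(N-1)$ of the error. On the other hand, in no run can the fractions removed up to time $T$ add up to more than $1+\ln(1/\delta)$.

\begin{theorem}[Drift identity and logarithmic bound]\label{thm:simple}
For every initialization $\zeta_0$ and every $0<\delta<1$, the assertions \eqref{eq:drift} and \eqref{eq:log} hold.
\end{theorem}

The proof, given in Appendix~\ref{app:simple}, is hardly longer than this description.

\subsection{The Additive Bound and the Initialization}

Suppose that $X_0=0$. Then $T\geq1$, whereas the right-hand side of \eqref{eq:add} is less than $1$ for $\delta>\frac{N-1}{N-1+P}$. For example, $N=3$, $P=1$ and $\delta=3/4$ give the value $2/3$. So \eqref{eq:add} is false for this initialization. The proof in~\cite{meier} applies the additive drift theorem to $Y_t-\delta$, but that theorem requires a nonnegative process, and $Y_T-\delta$ is in general negative.

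The discrepancy disappears if the clock is started differently. In its first step, the algorithm has no past estimate, and a natural substitute is a random direction. We speak of a \emph{random start} if $\zeta_{-1}$ is a uniformly random unit vector and $\zeta_0$ is computed from it by \eqref{eq:scheme}. Then $\zeta_0$ is the first gradient estimate, and $T$ counts the steps after it.

\begin{theorem}[Convergence rate for linear functions]\label{thm:poisson}
Let $0<\delta<1$. For the random start,
\begin{equation}\label{eq:random}
\E[T]\leq\frac{N-2}{P}\ln(1/\delta)\leq\frac{N-1}{P}\min\Bigl\{\frac{1-\delta}{\delta},\,1+\ln(1/\delta)\Bigr\}\ .
\end{equation}
For every initialization $\zeta_0$,
\begin{equation}\label{eq:any}
\E[T]\leq 1+\frac1P+\frac{N-2}{P}\ln(1/\delta)\ .
\end{equation}
In particular, for every initialization, \eqref{eq:add} holds after adding $1+1/P$ to its right-hand side, and it holds unchanged if $(1-\delta)^2\geq 2(P+1)/(N-1)$.
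\end{theorem}

The proof in Appendix~\ref{app:poisson} does not rely on Theorem~\ref{thm:simple}. It groups the random directions in pairs and observes that each pair lowers the logarithm of the error by at least an exponential random variable. The next proposition shows that little is lost in this way when $P=2$.

\begin{proposition}[Exact rate for two directions]\label{prop:exact}
Let $N\geq4$, $P=2$ and $X_0=0$. Then $\E[T]=1+\frac{N-3}{2}\ln(1/\delta)$. Consequently, \eqref{eq:add} fails whenever $0<\ln(1/\delta)\leq N^{-1/2}$.
\end{proposition}

Thus \eqref{eq:add} can fail even when its right-hand side is about $\sqrt N/2$, and for $P=2$ the condition on $1-\delta$ in Theorem~\ref{thm:poisson} has the right order of magnitude.

\section{Conclusion}

For linear functions, the convergence of ES with past descent directions can be proved without drift theorems. The drift identity and the logarithmic bound need only the symmetry of the search directions and the fact that the error never grows. The additive bound is sensitive to the initialization. Counting pairs of directions proves it for the random start, and shows that any other initialization costs at most two additional steps in the bound.

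\appendix
\section{Proof of Theorems}

Throughout, $p=P/(N-1)$ and $L=\ln(1/\delta)$.

\subsection{Proof of Theorem~\ref{thm:simple}}\label{app:simple}

Condition on the past before step $t$, and view $\heps_t^1,\ldots,\heps_t^P$ as the first $P$ vectors of a uniformly random orthonormal basis of $\zeta_{t-1}^\perp$. The $N-1$ numbers $\ls g,\heps_t^i\rs^2$ are identically distributed and add up to $Y_{t-1}$. So the sum of the first $P$ has expectation $pY_{t-1}$, and \eqref{eq:pythagoras} gives \eqref{eq:drift}.

For $1\leq t\leq T$, let $B_t=(Y_{t-1}-Y_t)/Y_{t-1}\in[0,1]$ be the fraction of the error removed in step $t$, and let $B_t=0$ for $t>T$. The event $T\geq t$ is determined before step $t$, so $\E[B_t]=p\Pr[T\geq t]$ by the previous paragraph. For every $t<T$,
\begin{equation*}
\delta<Y_t=Y_0(1-B_1)\cdots(1-B_t)\leq e^{-(B_1+\cdots+B_t)}\ .
\end{equation*}
Hence $\sum_{t<T}B_t\leq L$, and the term $B_T$, present if $T<\infty$, adds at most $1$. Therefore
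\begin{equation*}
p\,\E[T]=\sum_{t\geq1}p\Pr[T\geq t]=\E\Bigl[\sum_{t\geq1}B_t\Bigr]\leq 1+L\ ,
\end{equation*}
which is \eqref{eq:log}.\qed

\subsection{Removing Two Random Directions}

Let $G_1,G_2,\ldots$ be independent standard normal variables, and put
\begin{equation*}
S_d=G_1^2+\cdots+G_d^2\ ,\qquad R_d=1-G_1^2/S_d\ .
\end{equation*}
Then $R_d$ increases with $d$. Since a normalized Gaussian vector is uniform on the sphere, $R_d$ has the law of $1-\ls u,\heps\rs^2$, where $u$ is a fixed and $\heps$ a uniformly random unit vector in dimension $d$. We use the following classical fact.

\begin{proposition}\label{prop:archimedes}
Let $d\geq3$, and let $R$ and $R'$ be independent with the laws of $R_d$ and $R_{d-1}$. Then $-\ln(RR')$ is exponentially distributed with rate $(d-2)/2$.
\end{proposition}

\begin{proof}
We may take $R=S_{d-1}/S_d$ and $R'=S_{d-2}/S_{d-1}$. These are independent because $R'$ depends only on the direction of $(G_1,\ldots,G_{d-1})$, and $R$ only on its length and on $G_d$. For $y\geq0$ we have $\Pr[S_2>y]=e^{-y/2}$ and $\E[e^{-yG_1^2/2}]=(1+y)^{-1/2}$. So, for $x\geq0$,
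\begin{equation*}
\Pr[RR'<e^{-x}]=\Pr\bigl[G_{d-1}^2+G_d^2>(e^x-1)S_{d-2}\bigr]=\E\bigl[e^{-(e^x-1)S_{d-2}/2}\bigr]=e^{-x(d-2)/2}\ .\qedhere
\end{equation*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:poisson}}\label{app:poisson}

Since $(1-\delta)/\delta=e^L-1\geq L+L^2/2$ and $L\geq1-\delta$, all claims follow from \eqref{eq:any} and the first inequality in \eqref{eq:random}. If $N=2$, a single step recovers $g$ and both are trivial. So let $N\geq3$.

\textbf{The error is a product.} Draw the directions of step $t$ one at a time, and let $r$ be $g$ minus the terms of \eqref{eq:scheme} computed so far. Then $\|r\|^2=Y_{t-1}$ after the first term, and $\|r\|^2=Y_t$ after the last. The direction $\heps=\heps_t^i$ is a uniform unit vector in the orthogonal complement $V$ of $\hzeta_{t-1},\heps_t^1,\ldots,\heps_t^{i-1}$, and at that moment $r$ is the projection of $g$ onto $V$. So this direction multiplies $\|r\|^2$ by $1-\ls\hat r,\heps\rs^2$. (If $r=0$, let $\hat r$ be any unit vector of $V$ chosen beforehand.) Whatever the past, this factor has the law of $R_{N-i}$. Hence the successive factors $\rho_1,\rho_2,\ldots$ of the run are independent of each other and of $Y_0$, and
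\begin{equation}\label{eq:product}
Y_t=Y_0\,\rho_1\cdots\rho_{tP}\ .
\end{equation}
For the random start, we instead begin the list with $\rho_1=1-\ls g,\zeta_{-1}\rs^2$, which has the law of $R_N$, followed by the factors of steps $0,1,\ldots$. These are again independent, and
\begin{equation}\label{eq:product-random}
Y_t=\rho_1\cdots\rho_{(t+1)P+1}\ .
\end{equation}

\textbf{Counting pairs.} In both cases, $\rho_j$ has the law of $R_{d_j}$, where $d_j\leq N$ for odd $j$ and $d_j\leq N-1$ for even $j$. Without changing the law of $T$, realize each $\rho_j$ as $R_{d_j}$ with its own Gaussian sequence. Raising the dimensions to $N,N-1,N,N-1,\ldots$ can only increase the factors. By Proposition~\ref{prop:archimedes}, therefore,
\begin{equation*}
\rho_{2k-1}\rho_{2k}\leq e^{-E_k}\qquad(k\geq1)\ ,
\end{equation*}
where the $E_k$ are independent exponential variables with rate $(N-2)/2$. Let $M$ be the number of $k\geq1$ with $E_1+\cdots+E_k<L$. It counts the arrivals of a Poisson process before time $L$, so $\E[2M]=(N-2)L$.

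The product of the first $2M+2$ factors is at most $e^{-L}=\delta$. Thus $T$ is finite, and if $T\geq1$, then $Y_{T-1}>\delta$ involves at most $2M+1$ of the factors $\rho_j$. By \eqref{eq:product} and \eqref{eq:product-random}, this means
\begin{equation*}
(T-1)P\leq 2M+1\quad\text{for every initialization,}\qquad TP\leq 2M\quad\text{for the random start.}
\end{equation*}
Both inequalities also hold if $T=0$. Taking expectations completes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:exact}}

By \eqref{eq:product} and Proposition~\ref{prop:archimedes} with $d=N-1$, the numbers $-\ln Y_1,-\ln Y_2,\ldots$ are the arrival times of a Poisson process with rate $(N-3)/2$. Exactly $T-1$ of them are less than $L$, which gives the formula for $\E[T]$. If $L\leq N^{-1/2}\leq1/2$, then $e^L-1\leq L+L^2$, and so
\begin{equation*}
\frac{N-1}{2}\cdot\frac{1-\delta}{\delta}\leq\frac{N-3}{2}L+L+\frac{N-1}{2}L^2<\frac{N-3}{2}L+1=\E[T]\ .
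\end{equation*}
This contradicts \eqref{eq:add}.\qed

\end{document}
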